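# Synthesis of Deceptive Strategies against Unknown Monotone Inference: Polynomial Space and Tight Memory Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic turn-based reachability games in which Player 2 (P2) is unaware of some actions of Player 1 (P1). He revises his perception as he watches her, and he plays every move that he believes safe with probability bounded away from zero. Kulkarni and Fu asked for a deceptive almost-sure winning (DASW) strategy when P1 knows P2's inference mechanism. We let the mechanism depend on P1's entire action history, and we let P1 know only a possibly infinite family that contains it. Our main theorem concerns *monotone* mechanisms, for which inserting actions into the history never makes P2 know less. We obtain three results. First, we characterize the DASW region exactly, both for arbitrary monotone families and for finite families of finite-state mechanisms. This also corrects the original algorithm. Second, whenever P1 can win against a monotone family, she can do so with fewer than $4\cdot4^{n/5}$ memory states, where $n$ counts the states that she loses without deception. As a function of $n$, this is optimal up to a constant factor. Third, for families presented by circuits, deciding whether she can win is PSPACE-complete under monotonicity and 2EXPTIME-complete without it.

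## 1 Introduction

In a reachability game, P1 (she) tries to drive a play into a set of goal states, and P2 (he) tries to keep it out. When both players know the game, the winner can be found in polynomial time and needs no memory. Much less is known when P2 is mistaken about what P1 can do.

Kulkarni and Fu [2020] modeled this situation as a hypergame [Bennett, 1977]. P2 perceives a subset of P1's actions, updates it by an inference mechanism, and randomizes over the moves that look safe to him. Their main theorem states that P1 wins with probability one from the states returned by a fixed-point algorithm. The algorithm works on the product of the game with all subsets of P1's actions. It requires P1 to know the mechanism, and each update may depend only on the current perception and the last action.

An opponent may instead accumulate evidence over a long period, by rules that P1 does not know. We therefore ask: *can P1 decide whether deception succeeds, and carry it out, without tracking everything that P2 might have inferred?* We show that she can, provided that additional evidence never makes P2 know less.

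Later work on capability deception went in other directions. Kulkarni and Fu [2021] show that deception does not help for sure winning. They also observe that truly safe moves always look safe to P2, which is our starting point. Shi et al. [2023] bound the value of one-time switching strategies in concurrent stochastic games, and Udupa et al. [2024] study hidden sensors. We know of no earlier complexity classification or tight memory bound for action deception.

Several results outside this literature are close to ours. Almost-sure reachability in an unknown member of an explicit list of Markov decision processes (MDPs) is PSPACE-complete [van der Vegt et al., 2023]. Our input may describe exponentially many opponents, each with exponentially many internal states. Generalized reachability games are PSPACE-complete, and the opponent in such a game with $k$ targets may need $\binom{k}{\lfloor k/2\rfloor}$ memory states [Fijalkow and Horn, 2010; Bose et al., 2026]. We adapt those two lower bounds. Colcombet et al. [2024] determine the memory of a safety objective from its ordered set of residuals, and we borrow the idea of rounding to an extremal winning residual. Bouyer et al. [2022] derive finite memory from well partial orders. These memory results are governed by the objective, which here would mean by the inference mechanism. Our main bound depends on the game alone.

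Our contributions are the following.

**Exact Characterization.** We give necessary and sufficient conditions for winning against any finite family of finite-state mechanisms (Theorem 1) and any family of monotone mechanisms (Theorem 2). The first case includes the setting of Kulkarni and Fu. Their algorithm, as printed in the February 2020 version, can return states that are not winning (Example 2).

**Memory Independent of the Opponent.** Against a monotone family, $4(4^{n/5}-1)$ memory states suffice, regardless of how many mechanisms there are and how much they remember. The order $4^{n/5}$ is optimal. For one known order-preserving mechanism of the original kind with $k$ hidden actions, we reduce the memory from $2^k$ to the optimal $\binom{k}{\lfloor k/2\rfloor}$.

**Exact Complexity.** For monotone families presented by circuits, the product hypergame can be doubly exponential, yet the problem is PSPACE-complete. Without monotonicity it is 2EXPTIME-complete. In the original setting, with a polynomial-time mechanism that never forgets, we solve the problem in time $2^k\,\mathrm{poly}(|\mathcal G|)$. The base 2 is optimal under the Strong Exponential Time Hypothesis (SETH).

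## 2 Preliminaries

The empty word is $\varepsilon$. We write $u\sqsubseteq w$ if $u$ is a subsequence of $w$, not necessarily contiguous. By Higman's lemma [Higman, 1952], a language over a finite alphabet that is upward closed under $\sqsubseteq$ has finitely many minimal words and is therefore regular. By Sperner's theorem [Sperner, 1928], a $k$-set has at most $\binom{k}{\lfloor k/2\rfloor}$ pairwise incomparable subsets.

A *component* of a directed graph is a strongly connected component. It is a *bottom* component if no edge leaves it, and a *source* component if no edge enters it.

### 2.1 Games on Graph

**Definition 1 (Game on Graph).** A game $\mathcal G=\langle S,A_1\cup A_2,T,F\rangle$ has a finite state set $S=S_1\sqcup S_2$, disjoint finite action sets $A_1,A_2$, a partial deterministic transition function $T$, and goal states $F\subseteq S$. At a state of $S_i$, player $i$ chooses an enabled action of $A_i$. At least one action is enabled at every state.

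For $X\subseteq A_1$, let $\mathsf{Win}_1(X)$ be the least set that contains $F$, every P1 state with an action of $X$ leading into the set, and every P2 state all of whose actions lead into it. Its complement $\mathsf{Win}_2(X)$ shrinks as $X$ grows. From $\mathsf{Win}_1(A_1)$, a memoryless *attractor strategy* reaches $F$ against every opponent.

Strategies may be randomized and history-dependent. The *word* of a history or path is its sequence of P1 actions. A strategy has *memory* $m$ if it is implemented by a machine with $m$ memory states. The machine chooses actions from the game state and the memory state, and updates its memory from each transition taken. Both steps may be randomized.

We use three standard facts about finite MDPs [Baier and Katoen, 2008, Ch. 10]. An *end component* is a nonempty strongly connected set of nodes that contains all successors of its random nodes and some successor of each of its controlled nodes.

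- **(F1)** Under any strategy, the nodes visited infinitely often form an end component with probability one.
- **(F2)** Every end component lies in a unique maximal one. The maximal ones can be computed in polynomial time.
- **(F3)** The set of nodes from which a target can be reached with probability one can be computed in polynomial time. One pure memoryless strategy achieves this from all these nodes, and stays among them until the target is reached.

**Example 1.** Let $x,z$ be P1 states and $y,d,f$ be P2 states, with $F=\{f\}$. At $x$, action $a$ loops and action $c$ leads to $y$. From $y$, P2 moves to $z$ or to $d$. The only action at $z$ is $h$, which leads to $f$. The states $d$ and $f$ are absorbing. Then $\mathsf{Win}_1(A_1)=\{z,f\}$, whereas $\mathsf{Win}_1(\{a,c\})=\{f\}$.

### 2.2 Action Misperception and Information Asymmetry

We combine P2's initial perception and his inference mechanism in one object.

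**Definition 2 (Type).** A *type* is a map $\theta:A_1^*\to2^{A_1}$ such that $\theta(w)$ contains every letter of $w$. It gives P2's perception after P1 has played $w$. It is *monotone* if $u\sqsubseteq w$ implies $\theta(u)\subseteq\theta(w)$.

The hypergame of Kulkarni and Fu uses *stepwise* types, given by $\theta(\varepsilon)=X_0$ and $\theta(wa)=\eta(\theta(w),a)$. The actions outside $X_0$ are *hidden*. A stepwise type *never forgets* if $X\subseteq\eta(X,a)$ for all $X,a$. It is *order-preserving* if, in addition, $X\subseteq Y$ implies $\eta(X,a)\subseteq\eta(Y,a)$. The *basic* type has $\eta(X,a)=X\cup\{a\}$.

Order-preserving types are monotone, and they include the mechanisms in both games analyzed by Kulkarni and Fu [2020]. Monotone types can also count occurrences of actions and react to their order.

At a P2 state $s$, the actions that look safe under perception $X$ are
$$M(s,X)=\{b\in A_2 : T(s,b)\in\mathsf{Win}_2(X)\}.$$

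**Assumption 1.** An opponent of type $\theta$ uses a *$\theta$-permissive* strategy. This means that there is $\mu>0$ with the following property. After every history with word $w$ that ends in a P2 state $s$ with $M(s,\theta(w))\neq\emptyset$, he plays only actions of $M(s,\theta(w))$, each with probability at least $\mu$.

We write $\sigma_\theta$ for a $\theta$-permissive strategy that is uniform on these sets.

### 2.3 Problem Statement

**Definition 3 (DASW Strategy).** Let $\Theta$ be a nonempty family of types. A strategy of P1 is *DASW* from $s$ if it reaches $F$ with probability one against every $\theta$-permissive strategy, for every $\theta\in\Theta$. A state is DASW if it has such a strategy.

**Problem 1.** Given $\mathcal G$, $\Theta$ and $s$, decide whether $s$ is DASW, and bound the memory that P1 needs.

For complexity statements, a family is *presented by circuits* as follows. P2 has an internal state of $\kappa$ bits. One Boolean circuit updates it after each P1 action, a second computes his perception from it, and a third recognizes the possible initial states. Each initial state defines one type.

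## 3 Dynamic Hypergame for Action Deception

Call $W=\mathsf{Win}_2(A_1)$ the *core*, and let $n=|W|$. Outside the core P1 wins without deception, so we consider initial states in $W$.

A transition from a core state is *safe* if it ends in the core. All P1 transitions from the core are safe, and every P2 state in the core has a safe transition. Safe actions of P2 look safe under every perception, because $M(s,A_1)\subseteq M(s,X)$. Within the core, his perception therefore matters only at the *lures*
$$L(X)=\{s\in W\cap S_2 : M(s,X)\neq M(s,A_1)\}.$$
At a lure, some action that looks safe leaves the core. Note that $X\subseteq Y$ implies $L(Y)\subseteq L(X)$.

A deterministic finite automaton over $A_1$, with states $Q$ and initial state $q_0$, *tracks* $\Theta$ if, for each $\theta\in\Theta$, the set $\theta(w)$ depends only on the state $q=q_0\cdot w$. We then denote this set by $\theta(q)$. The tracked families are exactly the finite families of finite-state types.

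**Definition 4 (Dynamic Hypergame on the Core).** For a tracked family, the hypergame is the following MDP on $W\times Q$.

- At $(s,q)$ with $s\in S_1$, P1 chooses $a$ and moves to $(T(s,a),q\cdot a)$.
- At $(s,q)$ with $s\in S_2$, a uniformly random safe action $b$ leads to $(T(s,b),q)$.

An end component is *good* if, for every $\theta\in\Theta$, it contains a node $(s,q)$ with $s\in L(\theta(q))$. Let $Z$ be the set of nodes from which the union of the good maximal end components can be reached with probability one. The sets $W\times\{q\}$ are called *layers*.

**Example 2 (Example 1 contd.).** Take the basic type with $X_0=\{a,c\}$. The core is $\{x,y,d\}$ and $L(X_0)=\{y\}$. No end component contains a copy of $y$, so $Z=\emptyset$. Indeed, against the uniform opponent P1 wins from $x$ with probability at most $1/2$.

Algorithm 2 of Kulkarni and Fu [2020] nevertheless returns $(x,X_0)$. It starts from the set $Z_0$ of all copies of states in $\mathsf{Win}_1(A_1)$. It repeatedly computes the set $C_i$ of nodes with no path to $Z_i$ through P1 actions and P2 actions that look safe. It then lets $Z_{i+1}$ be the set from which P1 can avoid $C_i$ forever. The node $(x,X_0)$ has a path to $Z_0$, so it is not in $C_0$. Its loop puts it in $Z_1$ and, by induction, in every later $Z_i$. The difficulty is that P1 can stay safe or make progress, but cannot do both.

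## 4 Deceptive Almost-Sure Winning Strategy

We represent strategies by finite graphs.

**Definition 5 (Plan).** A *plan* is a finite directed multigraph whose nodes are labeled by core states. The edges out of a node labeled $s$ carry distinct safe actions, and an edge carrying $a$ ends at a node labeled $T(s,a)$. A P1 node has at least one edge. A P2 node has an edge for every safe action.

P1 *follows* a plan by choosing uniformly among the edges of the current node. She switches to the attractor strategy when the play leaves the core. If every label occurs at most $m$ times, this strategy has memory $m$.

### 4.1 Finite-State Types

Fix an initial core state and a strategy $\pi$ of P1. Let $\Pr^\circ$ be the law of the play when P2 chooses uniformly among safe actions. Let $s_t$ and $w_t$ be the state and the word after $t$ steps.

**Lemma 1.** *If $\pi$ wins with probability one against $\sigma_\theta$, then $\Pr^\circ$-almost surely $s_t\in L(\theta(w_t))$ for infinitely many $t$.*

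*Proof.* Consider a finite history inside $W$. Its probability against $\sigma_\theta$ is its $\Pr^\circ$-probability multiplied by
$$\frac{|M(s_t,A_1)|}{|M(s_t,\theta(w_t))|}$$
for each time $t$ at which P2 moves. Each factor is at least $1/|A_2|$, and equals 1 unless $s_t\in L(\theta(w_t))$.

If the conclusion fails, there are $N$ and $p>0$ such that, with $\Pr^\circ$-probability $p$, at most $N$ times $t$ have $s_t\in L(\theta(w_t))$. Against $\sigma_\theta$, the probability of staying in $W$ for any given number of steps is then at least $p|A_2|^{-N}$. So is the probability of staying forever. Since $W\cap F=\emptyset$, this contradicts the hypothesis. ∎

**Lemma 2.** *Fix a type $\theta$, a node $v$ of a plan, and an integer $D$. Suppose that every finite path from $v$ can be extended by at most $D$ edges to a path whose word $w$ and last label $s$ satisfy $s\in L(\theta(w))$. Then following the plan from $v$ wins with probability one against every $\theta$-permissive strategy.*

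*Proof.* Every edge of the plan is taken with conditional probability at least $\rho=\min(\mu,1/|A_1|)$. The same holds for some action leaving the core at a current lure. After any history in the core, the play therefore leaves it within $D+1$ steps with probability at least $\rho^{D+1}$. Hence it leaves with probability one. ∎

**Theorem 1.** *Let $\Theta$ be a tracked family, not necessarily monotone, and let $s\in W$. The following are equivalent.*

1. *The state $s$ is DASW.*
2. *A single strategy wins from $s$ with probability one against $\sigma_\theta$ for every $\theta\in\Theta$.*
3. *$(s,q_0)\in Z$.*

*Proof.* Clearly (1) implies (2). Assume (2). By Lemma 1 and (F1), the nodes visited infinitely often in the hypergame form a good end component, $\Pr^\circ$-almost surely. The maximal end component containing it is also good. This gives (3).

For the remaining implication, define the *canonical plan* on the node set $Z$. Inside each good maximal end component, keep all edges that stay in it. Elsewhere, keep all edges at P2 nodes, and at P1 nodes keep the edge given by (F3). Every node has a path to a good maximal end component, so these are exactly the bottom components. If $(s,q_0)\in Z$, Lemma 2 applies at this node with $D=|Z|$ for every $\theta\in\Theta$. ∎

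Kulkarni and Fu restrict both players to strategies that are memoryless on their hypergame. Their opponents are permissive and include $\sigma_\theta$, and the canonical plan is memoryless on the hypergame. For a single stepwise type, Theorem 1 therefore gives exactly the DASW region in their sense.

**Corollary 1.1.** *Consider a single stepwise type that never forgets, with $k$ hidden actions and with $\eta$ computable in polynomial time. The DASW states can be computed in time $2^k\,\mathrm{poly}(|\mathcal G|)$. They can also be computed in polynomial space.*

*Proof.* Take $Q=\{X:X_0\subseteq X\subseteq A_1\}$. An edge either stays in its layer or strictly enlarges $X$, so every end component lies in one layer.

To compute layer $X$ of $Z$, replace each edge leaving the layer by an edge to a winning or losing sink, according to whether its endpoint is in $Z$. Then apply (F2) and (F3), with the winning sink added to the target. Processing the layers in order of decreasing $|X|$ gives the time bound. Computing the required layers recursively, with depth at most $k+1$, gives the space bound. ∎

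### 4.2 Monotone Types

Throughout this subsection, $\Theta$ is an arbitrary nonempty family of monotone types. We first construct a finite automaton. It may be arbitrarily large, and we use it only in the proofs.

**Lemma 3.** *There is a finite $\Theta'\subseteq\Theta$ such that, for all $\theta\in\Theta$ and all $w$, some $\theta'\in\Theta'$ satisfies $\theta(w)\subseteq\theta'(w)$. The family $\Theta'$ is tracked by an automaton with a partial order $\preceq$ on its states such that:*

- *$q_0$ is the least state, and $q\preceq q\cdot a$ for all $q,a$;*
- *$q\preceq q'$ implies $q\cdot a\preceq q'\cdot a$ for all $a$, and $\theta(q)\subseteq\theta(q')$ for all $\theta\in\Theta'$.*

*Consequently, $u\sqsubseteq w$ implies $q\cdot u\preceq q\cdot w$.*

*Proof.* For each $X\subseteq A_1$, the language $\{w : X\subseteq\theta(w)\text{ for some }\theta\in\Theta\}$ is upward closed. Choose a witnessing type for each $X$ and each of the finitely many minimal words. By monotonicity, these witnesses form a suitable $\Theta'$.

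Put $u\preceq v$ if $\theta(uw)\subseteq\theta(vw)$ for all $\theta\in\Theta'$ and all $w$. The finitely many languages $\{w:a\in\theta(w)\}$, with $a\in A_1$ and $\theta\in\Theta'$, are upward closed and hence regular. The preorder $\preceq$ therefore has finitely many equivalence classes. Take these as states, with $[u]\cdot a=[ua]$. Monotonicity gives the first property, and the definition of $\preceq$ gives the second. ∎

Say that a node $v$ of a plan *wins for $q$* if the following holds. For every $\theta\in\Theta'$ and every path from $v$ with word $w$ that ends in a bottom component $C$, some label of $C$ lies in $L(\theta(q\cdot w))$. Two properties are immediate.

- **(W1)** A node that wins for $q$ wins for every $q'\preceq q$.
- **(W2)** If $v$ wins for $q$ and a path with word $w$ leads from $v$ to $v'$, then $v'$ wins for $q\cdot w$, and hence for $q$.

By Lemma 3, winning for $q_0$ is equivalent to the same condition with $L(\theta(w))$ for *all* $\theta\in\Theta$.

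**Lemma 4.** *If $v$ wins for $q_0$, then following the plan from $v$ is DASW against $\Theta$.*

*Proof.* Let the plan have $N$ nodes, and fix $\theta\in\Theta$. Extend any path from $v$ into a bottom component $C$, and let $X$ be the perception at that point. Walk inside $C$ to a label in $L(X)$. Either the perception is still $X$, so that we are at a current lure, or it has strictly grown, and we repeat. It can grow at most $|A_1|$ times. Thus Lemma 2 applies with $D=(|A_1|+2)N$. ∎

In deterministic games with nonnegative costs, one can cut cycles out of winning plays; see, for example, Brihaye and Goeminne [2023]. Here cycles cannot be avoided. We instead arrange that a play never returns to a state after leaving the component in which it met that state. Call a plan *simple* if it satisfies:

- **(S1)** If one node is reachable from a different node, their labels differ.
- **(S2)** Every P1 node outside the bottom components has exactly one edge.

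**Lemma 5.** *If $s\in W$ is DASW, there is a simple plan containing the label $s$ in which every node wins for $q_0$. Its nodes are pairs $(t,q)$, and the nodes with a given label $t$ have pairwise incomparable second coordinates.*

*Proof.* Form $Z$ and the canonical plan for $\Theta'$. Theorem 1 gives $(s,q_0)\in Z$. Call $(t,q)\in Z$ *maximal* if there is no $(t,q')\in Z$ with $q'\succ q$. Keep only the maximal nodes. Redirect each edge that ends at a nonmaximal node $(t,q)$ to a maximal node $(t,q')$ with $q'\succ q$. The resulting plan contains the label $s$.

By induction, a path with word $w$ from $(t,q)$ to $(t',q')$ satisfies $q\preceq q\cdot w\preceq q'$. If $t=t'$, maximality forces $q=q'$. This proves (S1).

A bottom component $C$ lies in a single layer $q'$. A redirected edge strictly raises the layer, so no edge of $C$ was redirected. Hence $C$ is a bottom component of the canonical plan, and is good. For a path with word $w$ from $(t,q)$ into $C$, and for $\theta\in\Theta'$, some label of $C$ therefore lies in
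$$L(\theta(q'))\subseteq L(\theta(q\cdot w)).$$
So $(t,q)$ wins for $q$, and hence for $q_0$.

Finally, at each P1 node outside the bottom components, keep only the first edge of a shortest path to their union. This preserves the bottom components and creates no new paths. It establishes (S2) and retains the other properties. ∎

The next lemma removes all dependence on $Q$. Its recurrence resembles the one in the clique bound of Moon and Moser [1965]. Put
$$\lambda=4^{1/5},\qquad g(x)=4(\lambda^x-1).$$
The function $g$ is increasing, $g(0)=0$, $g(-1)>-1$, and $g(x+1)\ge g(x)+1$ for $x\geq0$. We also have
$$c\,\bigl(2+g(m-c-1)\bigr)\le g(m)\qquad\text{for integers }1\le c\le m.\tag{1}$$
For $c=1$, this holds because $g(m)-g(m-2)\ge4(\lambda-\lambda^{-1})>2$. For $c\ge2$, the left side is $4c\lambda^{m-c-1}-2c$, so it suffices that $c\le\lambda^{c+1}$. This is checked directly for $c=2,3,4$, and follows for larger $c$ from $\lambda>5/4$.

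**Lemma 6.** *Let $P$ be a simple plan with $m$ distinct labels, all of whose nodes win for $q$. Then there is a plan with the same set of labels and at most $g(m)$ nodes, all of which win for $q$.*

*Proof.* We use induction on $m$, for all $q$ at once. The empty plan handles $m=0$.

Deleting a source component leaves a simple plan whose nodes still win. We may therefore assume that every source component has a *private* label, meaning one that occurs nowhere outside it.

*Case 1: some source component $C$ has only P2 nodes.* Let it have $j\ge1$ private labels. Apply induction to $P-C$, which has $m-j$ labels, and call the result $P'$. Add back the $j$ nodes of $C$ with private labels. Keep the edges among them, and redirect their other edges to nodes of $P'$ with the appropriate labels.

The added edges contribute no letters, so paths that enter $P'$ satisfy the winning condition. A bottom component among the added nodes has no redirected edge. It was therefore a bottom component of $P$, and it satisfies the condition too. Thus all nodes win for $q$, and there are at most $j+g(m-j)\le g(m)$ of them.

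*Case 2: each of the source components $C_1,\dots,C_c$ contains a P1 node.* Let $P_i$ be the part of $P$ reachable from $C_i$. It misses the private labels of the other sources, so it has $m_i\le m-c+1$ labels. We will replace $P_i$ by a plan with the same labels and at most $2+g(m_i-2)$ nodes, all winning for $q$. By (1), the disjoint union of these replacements proves the lemma.

If $C_i$ is a single node and is not a bottom component, it has exactly one edge by (S2). In that case, let $C'$ be the component that this edge enters. Otherwise, let $C'=C_i$. Put
$$K=C_i\cup C',\qquad R=P_i-K.$$
By (S1), the labels of $K$ are distinct and do not occur in $R$. If $R$ is empty, then $P_i$ already has only $m_i\le2+g(m_i-2)$ nodes.

Suppose that $R$ is nonempty. Then $|K|\ge2$, the set $K$ contains no bottom component, and $R$ is a simple plan. Every edge from $K$ to $R$ starts in $C'$. Let $\Lambda$ be the set of words of paths that start in $K$ and stop on first entering $R$.

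We claim that, for each edge $\xi$ from $K$ to $R$, any finitely many words of $\Lambda$ are subsequences of the word of one such path ending with $\xi$.

- If $C'$ is a single P1 node, all these paths are suffixes of one path, by (S2).
- Otherwise, (S2) shows that all edges from $C'$ to $R$ belong to P2 and contribute no letter. Start in $C_i$. By strong connectivity, traverse in succession the portions of the given paths that lie in $C'$, and then leave by $\xi$.

Since $Q$ is finite, the claim shows that $\{q\cdot w:w\in\Lambda\}$ has a greatest element $q'$, and that $q'$ is attained through every edge $\xi$. By (W2), all nodes of $R$ win for $q'$.

Apply induction to $R$ and $q'$. Redirect the edges leaving $K$ to nodes of the resulting plan with the appropriate labels. A path from $K$ first enters that plan with a word $w\in\Lambda$, and $q\cdot w\preceq q'$. Together with (W1), this shows that all nodes win for $q$. Their number is at most
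$$|K|+g(m_i-|K|)\le2+g(m_i-2).\qquad∎$$

We now turn Lemma 5 into an algorithm that never constructs $Q$.

A *block* $\beta$ consists of a nonempty set $U\subseteq W$ and a selection of safe transitions from $U$. The selection includes at least one transition at each P1 state and all safe transitions at each P2 state. The selected transitions that end in $U$ must make $U$ strongly connected, where a singleton always counts as strongly connected. The other selected transitions are *exits*. Let $B(\beta)$ be the set of P1 actions on selected transitions that are not exits.

A *pattern* is a language formed by concatenating single letters and factors $B^*$ with $B\subseteq A_1$. Such products are familiar from lossy channel systems [Abdulla et al., 2004]. For a pattern $e$, put $\theta(e)=\bigcup_{w\in e}\theta(w)$. Any two words of $e$ are subsequences of a third word of $e$, so this union is attained at a single word. Write $\hat a=a$ for $a\in A_1$ and $\hat a=\varepsilon$ for $a\in A_2$.

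**Algorithm 1.** $\mathrm{Solve}(s,e,d)$:

1. If $d=0$, return false.
2. For each block $\beta$ whose state set $U$ contains $s$, put $e'=e\,B(\beta)^*$ and do the following.
   - If $\beta$ has no exit and $U\cap L(\theta(e'))\ne\emptyset$ for every $\theta\in\Theta$, return true.
   - If $\beta$ has an exit and $\mathrm{Solve}(T(t,a),\,e'\hat a,\,d-1)$ is true for every exit $(t,a)$, return true.
3. Return false.

**Theorem 2 (Main Theorem).** *Let $\Theta$ be any nonempty family of monotone types, let $s\in W$, and let $n=|W|$.*

1. *The state $s$ is DASW if and only if $\mathrm{Solve}(s,\varepsilon,n)$ is true.*
2. *If $s$ is DASW, it has a DASW strategy with memory at most $4(4^{n/5}-1)$.*
3. *If $s$ is DASW, memory $\binom{k}{\lfloor k/2\rfloor}$ also suffices in each of the following cases:*
   - *$\Theta$ consists of one order-preserving stepwise type with $k$ hidden actions;*
   - *there is a set $H$ of $k$ actions such that, for every $\theta\in\Theta$, the set $\theta(w)$ depends only on which actions of $H$ occur in $w$.*
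4. *If $\Theta$ is presented by circuits, whether $s$ is DASW can be decided in polynomial space.*

*Proof.* (1) Consider a chain of blocks $\beta_0,\dots,\beta_r$ that starts at $s$ and is linked by exits with actions $a_1,\dots,a_r$. Its pattern is
$$e'=B(\beta_0)^*\,\hat a_1\,B(\beta_1)^*\cdots\hat a_r\,B(\beta_r)^*.$$
Every path along the chain into $\beta_r$ has its word in $e'$. Conversely, by strong connectivity, every word of $e'$ is a subsequence of the word of such a path. Thus $\theta(e')$ is the greatest perception that these paths produce. If $\beta_r$ has no exit, the test in Algorithm 1 is therefore exactly the condition of winning for $q_0$, restricted to these paths.

Suppose that the algorithm returns true. Take one copy of each block in the accepting recursion tree, and link the copies along their exits. This is a plan whose bottom components are the blocks without exits. Its initial node wins for $q_0$, so Lemma 4 applies.

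Conversely, let $s$ be DASW and take the simple plan of Lemma 5. By (S1), each component is a block, and the edges leaving the component are its exits. The components along a path have disjoint sets of labels, so there are at most $n$ of them. Choosing these blocks makes the recursion succeed.

(2) Apply Lemma 6 to the plan of Lemma 5. The result contains the label $s$ and has at most $g(n)$ nodes. Now use Lemma 4.

(3) In the first case, let $\varphi(u)=\theta(u)\setminus X_0$. In the second, let $\varphi(u)$ be the set of actions of $H$ that occur in $u$. In both cases, $\varphi(u)\subseteq\varphi(v)$ implies $u\preceq v$. In the first case this follows from order preservation. In the second it follows from $\theta(uw)\subseteq\theta(uvw)=\theta(vw)$.

Representatives of pairwise incomparable states of $Q$ thus give pairwise incomparable subsets of a $k$-set. By Sperner's theorem, every label occurs at most $\binom{k}{\lfloor k/2\rfloor}$ times in the plan of Lemma 5.

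(4) The recursion has depth at most $n$. Each call stores one block, one exit, and a pattern with at most $2n$ factors. Types can be enumerated through their $\kappa$-bit initial states, and $L(X)$ is computable in polynomial time. It remains to compute $\theta(e')$.

Put $N=2^\kappa$. For each set $B$, let $x_B$ be a word that lists its elements. Let $y_j\in e'$ be obtained by replacing every factor $B^*$ by $x_B^{\,N+jN!}$. Every map $\psi$ from an $N$-element set to itself satisfies $\psi^N=\psi^{N+N!}$, so $\theta(y_j)=\theta(y_0)$ for all $j$. Each word of $e'$ is a subsequence of some $y_j$. Hence $\theta(e')=\theta(y_0)$. The update circuit can be run on $y_0$ in polynomial space, using a counter of $\kappa+1$ bits. ∎

### 4.3 Optimality

SETH [Impagliazzo and Paturi, 2001] implies that there is no $\delta>0$ for which satisfiability of CNF formulas $\phi$ with $r$ variables can be decided in time $(2-\delta)^r\,\mathrm{poly}(|\phi|)$.

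**Theorem 3.**

1. *For every $r\ge1$, there are a game with $n=5r+2$, a single monotone type, and a DASW state that requires memory $4^r$. With only $O(r)$ actions, the same memory can be required with $n=(5+o(1))r$.*
2. *For every $k\ge2$, there is a game with $O(k^2)$ states in which, against the basic type with $k$ hidden actions, a DASW state requires memory $\binom{k}{\lfloor k/2\rfloor}$.*
3. *Deciding whether a state is DASW is PSPACE-hard for a single basic type. Under SETH, there is no $\delta>0$ for which this case can be decided in time $(2-\delta)^k\,\mathrm{poly}(|\mathcal G|)$, where $k$ is the number of hidden actions.*
4. *For families presented by circuits, without monotonicity, the problem is 2EXPTIME-complete. Hardness holds even if perceptions never shrink during a play.*

*Proof.* We use the following gadgets. P2 *forces* an action by moving to a P1 state at which only that action is enabled. The *gate* $z_h$ is a P1 state whose only action $h$ leads to an absorbing goal. The *trap* $\ell_h$ is a P2 state with a loop and an edge to $z_h$. A play that reaches $\ell_h$ with perception $X$ is won almost surely if $h\notin X$, and is lost otherwise.

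Every finite history in the core that is consistent with P1's strategy has positive probability against every type. A DASW strategy must therefore win almost surely after each such history, from each memory state that can accompany it with positive probability.

(1) In each of $r$ stages, P2 forces one of $a_1,\dots,a_4$. This takes five states per stage. P1 then reaches a state with an action $c_x$ for each $x\in\{a_1,\dots,a_4\}^r$. All these actions lead to $\ell_h$. The core has $5r+2$ states. Define
$$\theta(w)=\begin{cases}A_1\setminus\{h\}&\text{if }w\sqsubseteq xc_x\text{ for some }x,\\ A_1&\text{otherwise.}\end{cases}$$
This type is monotone. After the forced word $x$, P1 wins exactly when she plays $c_x$. Every memory state possible after $x$ must play $c_x$ with probability one, so different words require different memory states.

For the second statement, let $r\geq2$ and let P1 announce $x$ in pieces of length $\lceil\log_4r\rceil$, with one state per piece. Replace $c_x$ in the definition of $\theta$ by this sequence of announcements. This uses $O(r)$ actions and $O(r/\log r)$ additional states. The memory state before the first announcement must again determine $x$.

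(2) Put $m=\lfloor k/2\rfloor$. First, P2 forces $m$ hidden actions of his choice, with repetitions allowed. Then P1 uses known actions to name $k-m$ hidden actions in increasing order. After she names $h$, P2 may move to $\ell_h$, and after the last name he must do so. In this second phase, the game state records the number of names and the last name. Only choices that can be completed are enabled.

P1 wins by naming actions that have not been played. If an $m$-set $Y$ was played and P2 lets her finish, she must name exactly the complement of $Y$. The memory state at the start of the second phase must therefore determine $Y$.

(3) Split the variables of a CNF formula $\phi$ into groups of size at most $\gamma$. Let $t$ be least with $\binom{2t}{t}\ge2^\gamma$. Give each group its own $2t$ hidden actions, and encode its assignments $\alpha$ by distinct $t$-subsets $Y_\alpha$ of these actions.

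The game visits the groups in order. The owner of a group selects $\alpha$, and P1 must then play the actions of $Y_\alpha$. After the last group, the play reaches a P2 state $\ell$ with a loop and an edge to a state $z$.

From $z$, P1 selects a clause and P2 selects one of its literals. P1 then selects an assignment $\alpha$ of that literal's group which falsifies the literal. She reaches the goal by playing the actions of $Y_\alpha$. All her selections use known actions.

We have $z\in\mathsf{Win}_1(A_1)$. Let $X$ be the perception on arrival at $\ell$. No code contains another, so $z\in\mathsf{Win}_1(X)$ exactly when the selected assignment falsifies a clause. Hence P1 wins almost surely from $\ell$ if that assignment satisfies $\phi$, and loses otherwise.

With $\gamma=1$, and with the universal variables owned by P2, this reduces the truth of quantified Boolean formulas to our problem.

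With a constant $\gamma\geq2$, and with all groups owned by P1, it reduces satisfiability on $r$ variables to a game of polynomial size. Since $2t=\gamma+O(\log\gamma)$, we have
$$k\le\bigl(1+O(\log\gamma/\gamma)\bigr)r+O_\gamma(1).$$
For sufficiently large $\gamma$, a running time of $(2-\delta)^k\,\mathrm{poly}(|\mathcal G|)$ contradicts SETH.

(4) The product of the automata of all types has at most $(2^\kappa)^{2^\kappa}$ states. Theorem 1, with (F2) and (F3), gives the upper bound.

For hardness, we use the fact that alternating exponential space equals 2EXPTIME [Chandra et al., 1981], together with the secret cell check of Reif [1984]. Take an alternating machine that uses $2^p$ cells, where $p$ is polynomial in the input length. We may assume that all branches halt, that a bit selects the successor of each configuration, and that halting configurations repeat. The control state is written in the cell under the head.

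In each round of the game, P1 plays an action that specifies a cell content and a bit. P2 then either moves to the gate $z_h$, or forces an action that specifies a bit of his own. Every $2^p$ rounds thus spell one configuration. The bits of the last of these rounds select its successor: her bit in an existential configuration, and his in a universal one.

There is one type for each cell $i$. Initially it knows every action except $h$. It checks cell $i$ of the first configuration against the input. It checks cell $i$ of each later configuration against cells $i-1,i,i+1$ of the previous one and the two bits. These data suffice, because the bits matter only if the head is in one of those cells. The type learns $h$ permanently if a check fails, if cell $i$ shows a rejecting state, or if $h$ is played. It needs only its index, a round counter, and a constant number of symbols, so the family has circuits of polynomial size.

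If the machine accepts, P1 writes correct configurations according to an accepting strategy. No type learns $h$ while the play is in the core, so P2 moves to $z_h$ with probability at least $\mu$ in every round. If the machine rejects, let P2's bits follow a rejecting strategy. For every strategy of P1, some consistent finite history in the core then contains an error or a rejecting state. The type that detects it never leaves the core afterwards, so her strategy is not DASW. ∎

The constructions can be given total transition functions at the cost of one core state. Send the disabled P1 actions to a new nongoal sink, and let each disabled P2 action copy an enabled one.

**Corollary 3.1.** *Deciding whether a state is DASW is PSPACE-complete for monotone families presented by circuits. It is also PSPACE-complete for single stepwise types that never forget and have polynomial-time updates.*

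*Proof.* Both classes contain the basic types. Combine Theorem 3(3) with Theorem 2(4) and Corollary 1.1. ∎

## 5 An Illustrative Example

A robot at a junction $j$ can approach post $p_1$ by action $a_1$, or post $p_2$ by action $a_2$. At $p_i$, a guard either turns her back to $j$ or lets her advance to the gate $z_{h_i}$. The core is $\{j,p_1,p_2\}$, and $L(X)=\{p_i:h_i\notin X\}$.

Consider three monotone types. Each knows $a_1$, $a_2$ and every action that it has seen. Type $\theta_1$ also knows $h_1$ from the start, and type $\theta_2$ also knows $h_2$. Type $\theta_3$ infers both $h_1$ and $h_2$ once $(a_1a_2)^N$ is a subsequence of the robot's word, for some fixed $N\geq1$.

There are three blocks without exits. Starting from the empty pattern, Algorithm 1 evaluates them as follows.

| States | Pattern | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|---|
| $j,p_1$ | $\{a_1\}^*$ | fails | passes | passes |
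| $j,p_2$ | $\{a_2\}^*$ | passes | fails | passes |
| $j,p_1,p_2$ | $\{a_1,a_2\}^*$ | passes | passes | fails |

The robot can therefore win against any two of the types without knowing which one she faces. By monotonicity, each failure persists after any preceding pattern, so she cannot win against all three.

Against $\{\theta_1,\theta_2\}$ she wins even though the union of their perceptions leaves no lure. Replacing the family by one worst-case perception would thus give the wrong answer. The table is also the same for every $N$, although the automaton for $\theta_3$ grows with $N$.

## 6 Conclusion

We have characterized almost-sure action deception in deterministic turn-based games against any family of monotone inference mechanisms. The worst-case memory is of order $4^{n/5}$ in the size $n$ of the core, however complex the mechanisms are. For families presented by circuits, monotonicity lowers the complexity from 2EXPTIME-complete to PSPACE-complete.

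The memory bound is an existence statement, and the strategy read directly from Algorithm 1 may be larger. The proofs also use the fact that leaving the core guarantees a win for P1. This fails in stochastic and concurrent games, which our results do not cover.
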